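\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\K}{\mathcal K}
\newcommand{\Z}{\mathcal Z}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathfrak C}
\newcommand{\bG}{\mathbf G}

\title{Reinforcement Learning for Zero-Sum Linear-Quadratic Stochastic Differential Games below the Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

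\begin{abstract}
We reduce the number of sampling windows needed to learn an infinite-horizon zero-sum linear-quadratic stochastic differential game. Let there be $n$ states, $d$ states and controls in total, and $r\ge1$ Brownian motions. The existing model-free convergence theorem has a rank condition that requires exact second moments on at least $d(d+1)/2$ windows. We show that the number needed is governed by the minimal rank $\mu\le n$ of the matrix space spanned by the diffusion coefficients and the state projection. If $\mu\ge r+2$, at most $4(r+1)d/\mu+3$ sufficiently short windows with designed initial conditions suffice, and $(r+2)(2d-1)$ such windows suffice for every system. Under hypotheses on the game that are implied by the earlier ones, one semidefinite program followed by nested policy iteration then gives the stabilizing Riccati solution, with an error linear in small data errors. For fixed affine-feedback experiments chosen independently of the cost, we prove a worst-case lower bound of order $rd/\mu$ when $r+\mu\le d$. Finally, for almost every system with known $r\le n-2$, a nonconvex fit succeeds with $O(rd/n)$ randomly excited windows of any length.
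\end{abstract}

\section{Introduction}

Reinforcement learning (RL) computes feedback laws from observed trajectories when the dynamics are unknown. In continuous time, the usual method integrates the Bellman equation over several sampling windows and solves the resulting linear equations, see \cite{JJ}. Each window contributes one equation. Convergence is therefore proved under a rank condition, and the number of windows grows quadratically with the dimension.

Zero-sum linear-quadratic stochastic differential games (ZSLQSDG) are a basic model of adversarial control. Their closed-loop saddle points are described by a game-theoretic algebraic Riccati equation (GTARE) \cite{SYZ}. A nested iteration for this equation was introduced for deterministic systems in \cite{LFAR}. It was extended to state-dependent noise in \cite{FA}, and to noise depending on both controls in \cite{W25}.

Model-free algorithms are given in \cite{LLW} for deterministic games and in \cite{SJ} for stochastic $H_\infty$ control. Wang \cite[Theorem 4.2]{W26} treats the general ZSLQSDG. Under a rank condition, the model-free algorithm of that paper reproduces the nested iteration and converges to the stabilizing solution. With $n$ states, $m$ controls and $d=n+m$, the condition requires at least $d(d+1)/2$ windows. The later work \cite{WLFSX} on nonzero-sum jump-diffusion games also assumes persistent excitation. Smaller requirements are known without noise: \cite{LM} uses matrix-valued data equations for the regulator problem, and \cite{WZS} reduces the regression for zero-sum games to $nm$ unknowns.

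This paper obtains the model-free conclusion of \cite[Theorem 4.2]{W26} from far fewer windows. We constrain the regression to be consistent with some It\^o equation. The relevant parameters are the number $r$ of Brownian motions and the minimal rank $\mu$ of Definition \ref{def:mu}. Under Assumption \ref{ass}, which follows from the hypotheses of \cite{W26}, we prove the following.
\begin{itemize}
\item For every system with $\mu\ge r+2$, at most $4(r+1)d/\mu+3$ sufficiently short designed windows suffice. For every system, $(r+2)(2d-1)$ suffice. In both cases the fit is a semidefinite program, and the solution error is linear in small data errors.
\item If $r+\mu\le d$, no method based on fewer than $rd/(4\mu)$ fixed, cost-independent affine-feedback windows works for all systems of minimal rank $\mu$. Within this range, both counts above have the optimal worst-case order.
\item With the sampling scheme of \cite{W26} and random exploration, $O(rd/n)$ windows of any length suffice for almost every system with $r\le n-2$. Here $r$ must be known and the fit is nonconvex.
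\end{itemize}
When $r$ and $d/\mu$ are bounded, the number of windows is thus independent of the dimension. As in \cite{W26}, we count windows with exact moments, not sample paths.

Several ideas come from other work. Data informativity is taken from \cite{vW}, and the identification of second-moment operators is studied in \cite{Xing,CP}. In quantum process tomography, positivity and a commutant argument determine a unitary channel from a few input states \cite{RGK}; see \cite{KVVP} for qubit channels of rank two. Lemma \ref{lem:all} adapts the inertia and anti-diagonal arguments of \cite{Chen,GJ,Kech}. The link between minimal rank and pointwise independence of operators is familiar from \cite{MS}. The main new step is the matrix pencil design of Lemma \ref{lem:design}.

Section \ref{sec:pre} formulates the game. Section \ref{sec:RL} gives the algorithm and three sampling schemes. Section \ref{sec:conv} proves convergence and the lower bound, and Section \ref{sec:ex} evaluates the bounds in an example.

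\section{Preliminary}\label{sec:pre}

\subsection{Notation}
\begin{itemize}
\item $\Sy^n$: the real symmetric $n\times n$ matrices, ordered by $\preceq$. A matrix is called definite on a subspace if its quadratic form is.
\item $\langle\cdot,\cdot\rangle$ and $|\cdot|$: the Frobenius inner product and norm of matrices and tuples of matrices; $\|\cdot\|$ and $^*$: the induced operator norm and adjoint; $e_i$: the coordinate vectors.
\item $m=m_1+m_2$, $d=n+m$, $\bar n=n(n+1)/2$ and $\bar d=d(d+1)/2$.
\end{itemize}
``Almost every'' refers to Lebesgue measure. We use the following facts from \cite{BCR}. A proper algebraic subset of $\R^k$ is null. The image of a polynomial map has dimension equal to the generic rank of its derivative. For a semialgebraic map on a set of dimension $k$, the values with infinite fibre form a semialgebraic set of dimension less than $k$.

We also use Finsler's lemma: if $a\ge0$ and $b$ are quadratic forms, and $b>0$ at the nonzero zeros of $a$, then $a+\epsilon b$ is positive definite for all small $\epsilon>0$.

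\subsection{The Game in an Infinite Horizon}
Let $w$ be an $r$-dimensional Brownian motion, $r\ge1$. With $z=(X,u_1,u_2)\in\R^{n+m_1+m_2}$, the state equation and the performance functional are
\begin{equation}\label{sde}
dX=Fz\,dt+\sum_{l=1}^rG_lz\,dw_l,\qquad J=\E\int_0^\infty z^\top Wz\,dt,\qquad W=\begin{bmatrix}Q&S^\top\\S&R\end{bmatrix}.
\end{equation}
Here $F=[A\ \ B]$ and $G_l=[C_l\ \ D_l]$ are $n\times d$ matrices. Player 1 maximizes and Player 2 minimizes. The weight $W$ is known, and the system $\theta=(F,G_1,\dots,G_r)$ is unknown. Put $G_0=[I_n\ \ 0]$.

\begin{definition}\label{def:mu}
Let $\G=\operatorname{span}_\R\{G_0,\dots,G_r\}$. The \emph{minimal rank} $\mu\in\{1,\dots,n\}$ of the system is the least rank of a nonzero matrix in the complex span of $\G$.
\end{definition}

The \emph{moment operator} $\M=\M_\theta:\Sy^d\to\Sy^n$ is
\[
\M(\Sigma)=F\Sigma G_0^\top+G_0\Sigma F^\top+\sum_{l=1}^rG_l\Sigma G_l^\top .
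\]
For $P\in\Sy^n$ and a gain $K=(K_1,K_2)\in\R^{m\times n}$, set
\begin{gather*}
\HH(P)=W+\M^*(P)=\begin{bmatrix}Q(P)&S(P)^\top\\S(P)&R(P)\end{bmatrix},\qquad T_K=\begin{bmatrix}I_n\\K\end{bmatrix},\\
\HH_K(P)=T_K^\top\HH(P)T_K,\qquad \LL_K(P)=T_K^\top\M^*(P)T_K .
\end{gather*}
Thus $\HH_K(P)-\HH_K(P')=\LL_K(P-P')$. The blocks $S_i(P)$ and $R_{ij}(P)$ correspond to the two players, and $R(P)$ is nondecreasing in $P$.

Let $\K$ be the set of mean-square stabilizing gains. The stochastic Lyapunov theorem \cite{Damm} gives:
\begin{itemize}
\item[(L1)] If $P\succeq0$ and $\LL_K(P)\prec0$, then $P\succ0$ and $K\in\K$.
\item[(L2)] If $K\in\K$, then $\LL_K$ is invertible, and $\LL_K(P)\preceq0$ (resp.\ $\prec0$) implies $P\succeq0$ (resp.\ $\succ0$).
\end{itemize}
The GTARE is
\begin{equation}\label{gtare}
\mathcal R(P):=Q(P)-S(P)^\top R(P)^{-1}S(P)=0,\qquad R_{11}(P)\prec0,\quad R_{22}(P)\succ0 .
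\end{equation}
A solution is \emph{stabilizing} if $K(P):=-R(P)^{-1}S(P)\in\K$. The sign conditions imply $R^\sharp(P):=(R_{11}-R_{12}R_{22}^{-1}R_{21})(P)\prec0$, so $R(P)$ is invertible. For $z=(x,u)$ we then have
\begin{equation}\label{square}
z^\top\HH(P)z=x^\top\mathcal R(P)x+(u-K(P)x)^\top R(P)(u-K(P)x).
\end{equation}
Write $\Z_i(K_i)=\{z\in\R^d:u_i=K_ix\}$ for $i=1,2$.

\begin{assumption}\label{ass}
A pair $(K_1^{(0)},L)\in\K$ is given, and there exist $P_\pm\in\Sy^n$ such that $\HH(P_-)\succ0$ on $\Z_1(K_1^{(0)})$ and $\HH(P_+)\prec0$ on $\Z_2(L)$.
\end{assumption}

The matrices $P_\pm$ need not be known. For comparison, \cite[Theorem 4.2]{W26} takes $R$ invertible and $K_1^{(0)}=K_1(0)$. Its gain $L$ is our $L-K_2(0)$, and its hypotheses are:
\begin{itemize}
\item[(W1)] $(K_1(0),L)\in\K$, and the Riccati equation of Player 1 against $u_2=Lx$ has a stabilizing solution $\tilde P$ with $R_{11}(\tilde P)\prec0$.
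\item[(W2)] $R_{22}\succ0$ and $\mathcal R(0)=\sum_{l=0}^rE_l^\top E_l$. For some $\Theta$, the system with drift $FT_{K(0)}+\Theta E_0$ and diffusions $G_lT_{K(0)}+\Theta E_l$ is mean-square stable.
\end{itemize}

\begin{lemma}
Conditions (W1) and (W2) imply Assumption \ref{ass}.
\end{lemma}
\begin{proof}
By (W1), on $\Z_2(L)$ we have $z^\top\HH(\tilde P)z=(u_1-\tilde K_1x)^\top R_{11}(\tilde P)(u_1-\tilde K_1x)$, where $\tilde K=(\tilde K_1,L)\in\K$. Solve $\LL_{\tilde K}(U)=-I$. By Finsler's lemma we may take $P_+=\tilde P+\epsilon U$.

By (W2) and \eqref{square}, $\HH(0)\succeq0$ on $\Z_1(K_1(0))$. Its zeros there are the vectors $z=T_{K(0)}x$ with $E_lx=0$ for all $l$. Let $U'$ be a strict Lyapunov matrix for the system in (W2). At such $z\ne0$ the terms containing $\Theta$ vanish, so $z^\top\M^*(U')z<0$. By Finsler's lemma we may take $P_-=-\epsilon U'$.
\end{proof}

\section{Reinforcement Learning}\label{sec:RL}

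\subsection{Nested Iteration}
Algorithm \ref{alg1} is the baseline iteration of \cite{W25,W26}, written with full values and gains in place of increments. The matrix $Z^{(k,j+1)}$ of \cite{W26} equals $P^{(k,j)}-P^{(k)}$, with $P^{(0)}=0$. As in the convergence proof there, each inner loop starts from $L$ and is run to its limit.

\begin{algorithm}[ht]
\caption{Nested Iteration}\label{alg1}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State Set $K_2^{(k,0)}=L$.
\For{$j=0,1,2,\dots$}
\State \textbf{Policy Evaluation}: solve $\HH_K(P^{(k,j)})=0$ with $K=(K_1^{(k)},K_2^{(k,j)})$.
\State \textbf{Policy Improvement}: $K_2^{(k,j+1)}=-R_{22}(P)^{-1}\big(S_2(P)+R_{21}(P)K_1^{(k)}\big)$ at $P=P^{(k,j)}$.
\EndFor
\State Set $P^{(k+1)}=\lim_jP^{(k,j)}$ and $K_1^{(k+1)}=K_1(P^{(k+1)})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Model-Free Reinforcement Learning}
A \emph{window} is a run of \eqref{sde} on an interval $[t_i,t_i+h]$. It supplies
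\[
\Sigma_i=\frac1h\,\E\int_{t_i}^{t_i+h}zz^\top dt,\qquad Y_i=\frac1h\,\E\big[XX^\top(t_i+h)-XX^\top(t_i)\big],
\]
where the expectations may be conditional on $\mathcal F_{t_i}$. Up to fixed linear changes of coordinates, these are the sampling matrices of \cite{W26}. It\^o's formula gives $Y_i=\M(\Sigma_i)$. For $N$ windows we write $\Sigma=(\Sigma_i)_{i\le N}$ and $Y=\M(\Sigma)$.

Let $\C_r$ be the set of moment operators of systems with $r$ Brownian motions, and let $\C=\bigcup_r\C_r$. The operator $\M_\theta$ is a linear function of $F$ and the positive semidefinite matrix $\sum_{l\ge1}\operatorname{vec}(G_l)\operatorname{vec}(G_l)^\top$. Hence for $\mathfrak S=\C$ the fit in Algorithm \ref{alg2} is a semidefinite program.

\begin{algorithm}[ht]
\caption{Constrained Model-Free Reinforcement Learning}\label{alg2}
\begin{algorithmic}[1]
\State \textbf{Input}: $W$, the gains $K_1^{(0)},L$, the data $(\Sigma,Y)$, and a class $\mathfrak S\in\{\C,\C_r\}$.
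\State Choose $\hat\M\in\mathfrak S$ minimizing $|\hat\M(\Sigma)-Y|$.
\State Run Algorithm \ref{alg1} with $W+\hat\M^*(P)$ in place of $\HH(P)$.
\end{algorithmic}
\end{algorithm}

``Model-free'' means here that no coefficient of \eqref{sde} is known in advance. The algorithm does recover $\M$, which the rank condition of \cite{W26} also determines.

\begin{definition}
A tuple $\Sigma$ is \emph{informative in $\mathfrak S$} if $\M$ is the only $\tilde\M\in\mathfrak S$ with $\tilde\M(\Sigma)=\M(\Sigma)$. It is \emph{stably informative} with constant $\kappa$ if
\[
\|\tilde\M-\M\|\le\kappa\,|(\tilde\M-\M)(\Sigma)|\qquad\text{for all }\tilde\M\in\C .
\]
\end{definition}

\begin{lemma}\label{lem:basic}
(a) The rank condition of \cite[Lemma 3.8]{W26} implies stable informativity.

(b) If $\Xi$ is stably informative with constant $\kappa$ and $|\Sigma-\Xi|\le1/(2\kappa)$, then $\Sigma$ is stably informative with constant $2\kappa$.

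(c) The cone $\C$ is closed.
\end{lemma}
\begin{proof}
(a) That condition asks a matrix to have rank $\bar d$. Its $i$th row is a fixed linear function of $(\Sigma_i,Y_i)$, hence of $\Sigma_i$. So the $\Sigma_i$ span $\Sy^d$, and $\Delta\mapsto|\Delta(\Sigma)|$ is a norm.

(b) For $\Delta=\tilde\M-\M$ we have $\|\Delta\|\le\kappa|\Delta(\Xi)|\le\kappa|\Delta(\Sigma)|+\|\Delta\|/2$.

(c) Subtracting a multiple of $G_0$ from $G_l$ can be compensated by changing $F$. So $\C$ is the linear image of the closed cone of pairs (drift, Gram matrix) with all $G_l\perp G_0$, $l\ge1$. Suppose such a pair is mapped to zero, that is,
\[
2(y^\top Fz)(y^\top G_0z)+\sum_{l\ge1}(y^\top G_lz)^2=0\qquad\text{for all }y,z .
\]
Then $G_lz\in\R G_0z$ for all $z$. This forces $G_l\in\R G_0$, so $G_l=0$, and then $F=0$. A linear map that annihilates no nonzero element of a closed cone has a closed image on it.
\end{proof}

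The next two designs consist of matrices $\Xi=VV^\top$ with $V\in\R^{d\times q}$. The \emph{window of length $h$ for $\Xi$} is the following experiment. Take $z(0)$ to be $\sqrt q$ times a uniformly chosen column of $V$, hold the control constant on $[0,h]$, and use unconditional expectations. By mean-square continuity, its matrix $\Sigma_i$ tends to $\Xi$ as $h\to0$. For $q=1$ the initial condition is deterministic.

\subsection{Sampling for Systems of Large Minimal Rank}
Renumber $G_1,\dots,G_r$ so that $G_0,\dots,G_s$ is a basis of $\G$. For a $d\times q$ matrix $V$, put
\[
\bG(V)=[G_0V\ \cdots\ G_sV].
\]
Call a pair $(V,V')$ \emph{regular} if $\bG(\alpha V+\beta V')$ has full column rank for every $(\alpha:\beta)\in\mathbb{CP}^1$.

\begin{lemma}\label{lem:reg}
(a) If $(r+1)q\le\mu-1$, then almost every real pair is regular.

(b) If $(r+1)q\le n-1$, then for almost every system we have $s=r$ and almost every real pair is regular.
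\end{lemma}
\begin{proof}
A complex pair fails to be regular exactly when
\begin{equation}\label{bad}
\bG(\alpha V+\beta V')c=0
\end{equation}
for some point $((\alpha:\beta),c)$ of $\mathbb{CP}^1\times\mathbb{CP}^{(s+1)q-1}$. This space is projective, so failure is an algebraic condition on $(G_1,\dots,G_s,V,V')$.

(a) The left side of \eqref{bad} is $\sum_{a=1}^q(\sum_lc_{la}G_l)(\alpha V+\beta V')e_a$. One of the matrices $\sum_lc_{la}G_l$ is nonzero, and thus has rank at least $\mu$. For each fixed point of the projective space, \eqref{bad} therefore imposes at least $\mu$ independent linear conditions on $(V,V')$. The irregular pairs have dimension at most $2dq-\mu+(s+1)q<2dq$, so their real points form a null set.

(b) By Fubini's theorem, one regular example with $s=r$ is enough. Take $V=[e_1\ e_3\cdots e_{2q-1}]$ and $V'=[e_2\ e_4\cdots e_{2q}]$. The columns of $G_0(\alpha V+\beta V')$ are $\alpha e_i+\beta e_{i+1}$ for odd $i<2q$. Since $[V\ V']$ has full column rank, $G_lV$ and $G_lV'$ can be prescribed freely for $l\ge1$. Choose them so that the columns of $\bG(\alpha V+\beta V')$ are $\alpha e_i+\beta e_{i+1}$, $1\le i\le(r+1)q$, in some order. These are independent whenever $(\alpha,\beta)\ne0$.
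\end{proof}

Let $p=\lceil d/q\rceil\ge2$ and $V_1,\dots,V_p\in\R^{d\times q}$. Let $O_1$ be the cyclic shift of $\R^q$, let $O_2=I_q-2e_1e_1^\top$, and put $V_{p+a}=V_2O_a$ for $a=1,2$. Our design consists of the $2p+1$ matrices
\begin{equation}\label{design}
V_jV_j^\top\quad(1\le j\le p),\qquad (V_1+V_j)(V_1+V_j)^\top\quad(2\le j\le p+2).
\end{equation}
Put $\nu=(r+1)nd-r(r+1)/2$.

\begin{lemma}\label{lem:design}
Suppose that almost every real pair is regular. Then for almost every $(V_1,\dots,V_p)$, the tuple $\Xi$ in \eqref{design} is stably informative. If also $s=r$, the derivatives at $\theta$ of $\theta'\mapsto\M_{\theta'}$ and $\theta'\mapsto\M_{\theta'}(\Xi)$ both have rank $\nu$.
\end{lemma}
\begin{proof}
For almost every choice, the columns of $V_1,\dots,V_p$ span $\R^d$ and all pairs $(V_1,V_j)$, $2\le j\le p+2$, are regular. Let
\[
\mathcal V=\{V_1+tV_j:t\in\R,\ 2\le j\le p+2\}.
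\]
Since $V_{p+a}V_{p+a}^\top=V_2V_2^\top$, the span of \eqref{design} contains $VV^\top$ for every $V\in\mathcal V$.

\emph{Step 1. If $H\in\R^{n\times d}$ and $\operatorname{range}HV\subseteq\operatorname{range}\bG(V)$ for all $V\in\mathcal V$, then $H\in\G$.}

Fix $j$ and let $V=\alpha V_1+\beta V_j$. The minors of order $(s+1)q+1$ of $[\bG(V)\ \ HV]$ are homogeneous polynomials in $(\alpha,\beta)$. They vanish for $\alpha=1$ and real $\beta$, hence identically. So at each point of $\mathbb{CP}^1$ there is a unique matrix $T$ with $HV=\bG(V)T$. By Cramer's rule $T$ is holomorphic on $\mathbb{CP}^1$, and therefore constant. Its value at $(1:0)$ is real and independent of $j$. Thus there are $T_0,\dots,T_s\in\R^{q\times q}$ with
\[
HV_j=\sum_{l=0}^sG_lV_jT_l\qquad(1\le j\le p+2).
\]
Compare the equations for $j=2$ and $j=p+a$. Since $\bG(V_2)$ is injective, $T_lO_a=O_aT_l$. Hence $T_l$ commutes with $e_1e_1^\top$ and all its cyclic conjugates, so it is diagonal. It also commutes with the shift, so $T_l=\tau_lI$. It follows that $H=\sum_l\tau_lG_l$.

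\emph{Step 2.} Let $\mathfrak T$ be the linear space, and $\mathfrak P$ the cone, of operators of the respective forms
\[
\mathcal T(\Sigma)=\sum_{l=0}^s(G_l\Sigma H_l^\top+H_l\Sigma G_l^\top),\qquad \mathcal P(\Sigma)=\sum_aN_a\Sigma N_a^\top,
\]
where $H_l\in\R^{n\times d}$ and $N_a\perp\G$. We claim that $(\mathcal T+\mathcal P)(\Xi)=0$ implies $\mathcal T=\mathcal P=0$.

Take $V\in\mathcal V$ and $y\perp\operatorname{range}\bG(V)$. Then
\[
0=y^\top(\mathcal T+\mathcal P)(VV^\top)y=\sum_a|y^\top N_aV|^2 .
\]
By Step 1, $N_a\in\G$, so $N_a=0$. Next,
\[
0=\mathcal T(VV^\top)y=\bG(V)\,[H_0V\ \cdots\ H_sV]^\top y .
\]
Hence $y^\top H_lV=0$, and Step 1 gives $H_l=\sum_{l'}\omega_{ll'}G_{l'}$. Finally,
\[
0=\mathcal T(V_1V_1^\top)=\bG(V_1)\big((\omega+\omega^\top)\otimes I_q\big)\bG(V_1)^\top .
\]
So $\omega$ is skew-symmetric, which gives $\mathcal T=0$.

\emph{Step 3.} The cone $\mathfrak P$ is closed. Indeed, it is a linear image of the cone of Gram matrices on $\G^\perp$, and $\operatorname{tr}\mathcal P(I)=\sum_a|N_a|^2$. By Step 2 and compactness of the unit sphere of $\mathfrak T\times\mathfrak P$, there is $\kappa$ with
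\[
\|\mathcal T\|+\|\mathcal P\|\le\kappa\,|(\mathcal T+\mathcal P)(\Xi)| .
\]
The space $\mathfrak T$ contains $\M$ and every drift term. Any diffusion coefficient can be written as $U+N$ with $U\in\G$ and $N\perp\G$, and
\[
(U+N)\Sigma(U+N)^\top=U\Sigma(U/2+N)^\top+(U/2+N)\Sigma U^\top+N\Sigma N^\top .
\]
Thus $\C-\M\subseteq\mathfrak T+\mathfrak P$, which proves stable informativity.

If $s=r$, the derivative of $\M_\theta$ in the direction $(H_0,\dots,H_r)$ is $\mathcal T$. By Step 2, both derivatives have the kernel given by skew-symmetric $\omega$. It has dimension $r(r+1)/2$.
\end{proof}

\subsection{Sampling for Arbitrary Systems}
Let $\gamma(t)=(1,t,\dots,t^{d-1})^\top$, and consider the matrices
\begin{equation}\label{design2}
\big(\gamma(a)+\gamma(ab)\big)\big(\gamma(a)+\gamma(ab)\big)^\top,\qquad a=1,\dots,2d-1,\quad b=1,\dots,r+2 .
\end{equation}

\begin{lemma}\label{lem:all}
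The tuple $\Xi$ in \eqref{design2} is stably informative for every system with $r$ Brownian motions.
\end{lemma}
\begin{proof}
We first show that a nonzero $\Lambda\in\Sy^d$ orthogonal to all the matrices \eqref{design2} has at least $r+2$ negative eigenvalues. Index its rows and columns from $0$.

The polynomial $\gamma(t)^\top\Lambda\gamma(t)$ has degree at most $2d-2$, so the conditions with $b=1$ make it zero. The other conditions then give $\gamma(t)^\top\Lambda\gamma(bt)\equiv0$ for $b\le r+2$. Hence each polynomial $\pi_k(b)=\sum_{i+j=k}\Lambda_{ij}b^j$ vanishes at $b=1,\dots,r+2$. By symmetry $\pi_k(1/b)=b^{-k}\pi_k(b)$, so $\pi_k$ has at least $2r+3$ positive roots.

Take the least $k$ with $\pi_k\not\equiv0$. By Descartes' rule, $\pi_k$ has $\ell\ge2r+4$ nonzero coefficients. Their indices $j_1<\dots<j_\ell$ satisfy $j_i+j_{\ell+1-i}=k$. The principal submatrix of $\Lambda$ on these indices has nonzero anti-diagonal entries and, by minimality of $k$, zeros above them. It is therefore nonsingular with a zero leading block of size $\lfloor\ell/2\rfloor\ge r+2$. So it has at least $r+2$ negative eigenvalues, and so does $\Lambda$.

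The matrices with at most $r+1$ negative eigenvalues form a closed cone. By compactness, there is $c$ with $|\Lambda|\le c\,|(\langle\Lambda,\Xi_i\rangle)_i|$ on this cone. Now let $\Delta=\tilde\M-\M$ with $\tilde\M\in\C$, and let $|y|=1$. The matrix $\Delta^*(yy^\top)$ is positive semidefinite on $\{z:y^\top G_lz=0,\ 0\le l\le r\}$, so it lies in the cone. Thus $|\Delta^*(yy^\top)|\le c|\Delta(\Xi)|$. The spectral theorem gives $\|\Delta\|\le c\sqrt n\,|\Delta(\Xi)|$.
\end{proof}

\subsection{Sampling with Random Exploration}\label{sec:random}
We now sample as in \cite[Section 3.4]{W26}. Fix any $h>0$, initial state and gain $K_0$. Apply $u=K_0X+v$ on consecutive windows $[t_i,t_i+h]$, and condition the expectations on $\mathcal F_{t_i}$. For the exploration signal, take
\[
v(t_i+t)=\sum_{j\ge1}c_{ij}\phi_j(t),
\]
where $(\phi_j)$ is an orthonormal basis of $L^2([0,h];\R^m)$. The $c_{ij}$ are independent and $\mathcal F_0$-measurable, have densities, and satisfy $\sum_j\E c_{ij}^2<\infty$.

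\begin{lemma}\label{lem:density}
For almost every system, $(\Sigma_1,\dots,\Sigma_N)$ has a density on $(\Sy^d)^N$.
\end{lemma}
\begin{proof}
After invertible linear changes of $z$ and $\theta$, we may take $K_0=0$. Put $\mathcal D(\Pi)=\sum_lD_l^\top\Pi D_l$. We assume that:
\begin{enumerate}
\item $(A,B)$ is controllable, and $A$ and $-A$ have no common eigenvalue;
\item if $\Pi\in\Sy^n$ and $\mathcal D(\LL_0^j\Pi)=0$ for all $j\ge0$, then $\Pi=0$.
\end{enumerate}
These conditions fail on an algebraic set. To see that the set is proper, take $A=\operatorname{diag}(2,4,\dots,2^n)$, let the first columns of $B$ and $D_1$ consist of ones, and let all other coefficients vanish. Both conditions then hold, the second because the numbers $2^a+2^b$, $a\le b$, are distinct.

Let $\sigma(x,v)=\E\int_0^hzz^\top dt$ for an initial state $x$ and a deterministic control $v\in L^2$. This is a continuous homogeneous quadratic map. We claim that for $\Lambda\in\Sy^d\setminus\{0\}$, the form $f_\Lambda(v)=\langle\Lambda,\sigma(0,v)\rangle$ has infinite rank.

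Suppose its rank is finite. Let $\Pi(t)=\int_0^{h-t}e^{\tau\LL_0}\Lambda_{xx}\,d\tau$ and $\bar x=\E X$. It\^o's formula for $X^\top\Pi X$ gives
\[
f_\Lambda(v)=\int_0^h\Big[v^\top(\Lambda_{uu}+\mathcal D\Pi)v+2v^\top(\Lambda+\M^*\Pi)_{ux}\bar x\Big]dt .
\]
The map $v\mapsto\bar x$ is compact. So multiplication by $\Lambda_{uu}+\mathcal D\Pi(t)$ is compact on $L^2$, and hence zero. At $t=h$ this gives $\Lambda_{uu}=0$. Condition 2 then gives $\Lambda_{xx}=0$ and $\Pi=0$.

Let $\chi$ be the characteristic polynomial of $A$, and put $\Phi(\lambda)=\Lambda_{ux}(\lambda I-A)^{-1}B$. For $\varphi\in C_c^\infty((0,h);\R^m)$, the control $v=\chi(\partial_t)\varphi$ has $\bar x=\operatorname{adj}(\partial_tI-A)B\varphi$. Integration by parts gives
\[
f_\Lambda(v)=\int_0^h\varphi^\top\Psi(\partial_t)\varphi\,dt,\qquad \Psi(\lambda)=\chi(\lambda)\chi(-\lambda)\big[\Phi(\lambda)+\Phi(-\lambda)^\top\big].
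\]
The operator $\Psi(\partial_t)$ is formally self-adjoint. A nonzero constant-coefficient differential operator has infinite rank on $C_c^\infty$, so $\Psi=0$. The strictly proper functions $\Phi(\lambda)$ and $\Phi(-\lambda)^\top$ have no common pole, so $\Phi=0$. Controllability gives $\Lambda_{ux}=0$. Thus $\Lambda=0$, and the claim follows.

By lower semicontinuity of rank and compactness, there is $k$ such that every $f_\Lambda$ with $|\Lambda|=1$ has rank at least $\bar d$ on $\operatorname{span}(\phi_1,\dots,\phi_k)$. The union of the kernels of these restricted forms has dimension at most $(\bar d-1)+(k-\bar d)<k$. Outside this union, the map $c\mapsto\sigma(0,\sum_{j\le k}c_j\phi_j)$ has a surjective derivative. So one of its Jacobian minors of order $\bar d$ is a nonzero polynomial.

For any $x$ and $v'$, this polynomial is the top-degree part of the same minor of $c\mapsto\sigma(x,v'+\sum_{j\le k}c_j\phi_j)$. That map is therefore a submersion almost everywhere, and it preserves absolute continuity. Hence $\Sigma_i$ has a density conditionally on $X(t_i)$, the earlier windows and $(c_{ij})_{j>k}$. The lemma follows by induction on $N$.
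\end{proof}

\begin{lemma}\label{lem:random}
Let $r\le n-2$ and $q=\lfloor(n-1)/(r+1)\rfloor$. For almost every system, with probability one, these windows are informative in $\C_r$ if $N\ge2\lceil d/q\rceil+2$, and are not informative in $\C_r$ if $N<\nu/\bar n$.
\end{lemma}
\begin{proof}
Informativity is a semialgebraic condition on $(\theta,\Sigma)$. By Lemma \ref{lem:density} and Fubini's theorem, it suffices to prove both assertions for almost every $(\theta,\Sigma)$. Write $g_\Sigma(\theta)=\M_\theta(\Sigma)$. By Lemmas \ref{lem:reg}(b) and \ref{lem:design}, $\theta\mapsto\M_\theta$ has generic rank $\nu$, so $\dim\C_r=\nu$.

Take first $N=2\lceil d/q\rceil+1$. By Lemma \ref{lem:design}, $g_\Sigma$ has generic rank $\nu$ for one $\Sigma$, hence for almost every $\Sigma$. Fix such a tuple. The values at which the evaluation map $\tilde\M\mapsto\tilde\M(\Sigma)$ on $\C_r$ has an infinite fibre form a set of dimension less than $\nu$. Its preimage under $g_\Sigma$ is semialgebraic with empty interior, and so is null. For almost every $\theta$, only finitely many $\tilde\M\in\C_r$ therefore fit the data. Each $\tilde\M\ne\M$ agrees with $\M$ only on a proper subspace of $\Sy^d$, so almost every further window excludes all of them.

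Now let $N\bar n<\nu$ and fix $\Sigma$. Near almost every $\theta$, the map $g_\Sigma$ has constant rank less than $\nu$. Its level set through $\theta$ is then a manifold of codimension less than $\nu$. The map $\theta\mapsto\M_\theta$, of rank $\nu$, cannot be constant on it.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

We begin with the inner loop. The argument is the standard monotone Newton argument, see \cite{Damm}.

\begin{lemma}\label{lem:inner}
Suppose $(K_1^{(k)},L)\in\K$ and $\HH(\underline P)\succ0$ on $\Z_1(K_1^{(k)})$ for some $\underline P$. Then the $k$th inner loop is well defined. Its gains lie in $\K$ and converge to some $K'=(K_1^{(k)},K_2')\in\K$. The matrices $P^{(k,j)}$ decrease to $P=P^{(k+1)}\succ\underline P$. Moreover $R_{22}(P)\succ0$, and
\begin{equation}\label{best}
z^\top\HH(P)z=(u_2-K_2'x)^\top R_{22}(P)(u_2-K_2'x)\qquad\text{on }\Z_1(K_1^{(k)}).
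\end{equation}
\end{lemma}
\begin{proof}
Write $K^j=(K_1^{(k)},K_2^{(k,j)})$ and $P^j=P^{(k,j)}$, and suppose $K^j\in\K$. Then $\LL_{K^j}(P^j-\underline P)=-\HH_{K^j}(\underline P)\prec0$. So $P^j\succ\underline P$, and $R_{22}(P^j)\succeq R_{22}(\underline P)\succ0$.

The improvement step minimizes over $u_2$, so $\HH_{K^{j+1}}(P^j)\preceq0$. Hence $\LL_{K^{j+1}}(P^j-\underline P)\prec0$, and $K^{j+1}\in\K$ by (L1). Also $\LL_{K^{j+1}}(P^j-P^{j+1})\preceq0$, so $P^{j+1}\preceq P^j$ by (L2).

Thus $P^j$ converges to some $P\succeq\underline P$, and the gains converge too. In the limit, the evaluation and improvement equations give \eqref{best}. Finally $\LL_{K'}(P-\underline P)\prec0$, and (L1) applies.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold.

(i) Algorithm \ref{alg1} is well defined, and all its gain pairs are stabilizing. Each inner sequence decreases, and $(P^{(k)})_{k\ge1}$ increases to the unique stabilizing solution $P^*$ of \eqref{gtare}. For some $c$ and all $k\ge1$,
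\[
|P^{(k+1)}-P^*|\le c\,|P^{(k)}-P^*|^2 .
\]

(ii) With exact data that are informative in $\mathfrak S$, Algorithm \ref{alg2} generates the same sequences as Algorithm \ref{alg1}. This holds in each of the following cases.
\begin{itemize}
\item[(a)] $\mathfrak S=\C$, and the rank condition of \cite{W26} holds.
\item[(b)] $\mathfrak S=\C$, $q$ is an integer with $1\le q\le(\mu-1)/(r+1)$, and the data come from the $2\lceil d/q\rceil+1$ windows for \eqref{design}. Here $(V_1,\dots,V_p)$ lies outside a null set depending on the system, and $h$ is sufficiently small. The largest such $q$ gives $N\le4(r+1)d/\mu+3$.
\item[(c)] $\mathfrak S=\C$, and the data come from the $(r+2)(2d-1)$ windows for \eqref{design2}, with $h$ sufficiently small.
\item[(d)] $\mathfrak S=\C_r$, $r\le n-2$, and the data come from $2\lceil d/q\rceil+2$ windows of Section \ref{sec:random}, where $q=\lfloor(n-1)/(r+1)\rfloor$. The assertion then holds for almost every system, with probability one.
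\end{itemize}

(iii) Suppose the data are stably informative, as they are in (a)--(c). Then there are $\eta_0,c'>0$ with the following property. If Algorithm \ref{alg2} is run with $\mathfrak S=\C$ on data satisfying $|\hat\Sigma-\Sigma|+|\hat Y-Y|\le\eta\le\eta_0$, it converges to a matrix $\hat P$ and a gain $\hat K$ with
\[
|\hat P-P^*|+|\hat K-K(P^*)|\le c'\eta ,
\]
and $\hat K$ stabilizes the true system.
\end{theorem}

\begin{proof}
\emph{The outer iteration.} The hypotheses of Lemma \ref{lem:inner} hold for $k=0$ with $\underline P=P_-$. Suppose they hold for $k$, and put $P=P^{(k+1)}$. For $K=(K_1^{(k)},L)$, \eqref{best} gives $\HH_K(P)\succeq0\succ\HH_K(P_+)$. Hence $P\prec P_+$ by (L2), and $R_{11}(P)\preceq R_{11}(P_+)\prec0$. So $K_1^{(k+1)}$ is defined.

Put $\delta=K_1^{(k)}-K_1^{(k+1)}$. Minimizing \eqref{square} over $u_2$ on $\Z_1(K_1^{(k)})$ and comparing with \eqref{best}, we get
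\begin{equation}\label{res}
\mathcal R(P)=-\delta^\top R^\sharp(P)\delta\succeq0 .
\end{equation}
By \eqref{square}, $\HH(P)\succeq0$ on $\Z_1(K_1^{(k+1)})$. It follows that $\LL_{(K_1^{(k+1)},L)}(P_+-P)\prec0$, so $(K_1^{(k+1)},L)\in\K$.

Suppose $z\in\Z_1(K_1^{(k+1)})$ and $z^\top\HH(P)z=0$. Then $\delta x=0$ by \eqref{res}. So $z\in\Z_1(K_1^{(k)})$, and \eqref{best} gives $z=T_{K'}x$. Solve $\LL_{K'}(U')=-I$. By Finsler's lemma, $\HH(P-\epsilon U')\succ0$ on $\Z_1(K_1^{(k+1)})$ for all small $\epsilon>0$. This completes the induction. It also gives $P^{(k+2)}\succ P-\epsilon U'$, and hence $P^{(k+2)}\succeq P^{(k+1)}$.

The sequence thus converges to some $P^*$ with $P_-\prec P^*\preceq P_+$. These bounds imply the sign conditions in \eqref{gtare}. The gains $K_1^{(k)}$ converge, so \eqref{res} gives $\mathcal R(P^*)=0$. Put $K^*=K(P^*)$. Since $\LL_{(K_1^*,L)}(P_+-P^*)\prec0$, (L1) gives $P^*\prec P_+$.

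\emph{Stability of the limit.} Put $U_+=P_+-P^*$, $U_-=P^*-P_-$ and $U=(U_+^{-1}+U_-^{-1})^{-1}\succ0$. For $x\ne0$, set $x_\pm=U_\pm^{-1}Ux\ne0$, so that $x_++x_-=x$. Define
\[
\zeta=\big((K_1^*-K_1^{(0)})x_-,\ (L-K_2^*)x_+\big),\qquad z_\pm=(x_\pm,\ K^*x_\pm\pm\zeta).
\]
Then $z_+\in\Z_2(L)$, $z_-\in\Z_1(K_1^{(0)})$ and $z_++z_-=T_{K^*}x$. By \eqref{square}, both numbers $z_\pm^\top\HH(P^*)z_\pm$ equal $\zeta^\top R(P^*)\zeta$. Therefore
\begin{align*}
0&>z_+^\top\HH(P_+)z_+-z_-^\top\HH(P_-)z_-\\
&=z_+^\top\M^*(U_+)z_++z_-^\top\M^*(U_-)z_-\ \ge\ x^\top\LL_{K^*}(U)x .
\end{align*}
In the last step the drift terms agree because $U_\pm x_\pm=Ux$. The diffusion terms are compared by the parallel-sum inequality $(a+b)^\top U(a+b)\le a^\top U_+a+b^\top U_-b$. By (L1), $K^*\in\K$.

\emph{Uniqueness.} Let $P$ be any stabilizing solution, with gain $K$. From $\HH(P)T_K=0=\HH(P^*)T_{K^*}$ we get $T_K^\top\M^*(P-P^*)T_{K^*}=0$. Let $X$ and $X^*$ be the two closed-loop states started at $x$. By It\^o's formula, $\E[X^\top(P-P^*)X^*]$ is constant in time. It tends to zero, so $P=P^*$.

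\emph{Rate.} Put $e=K_1^{(k)}-K_1^*$, which is $O(|P^{(k)}-P^*|)$. With $K'$ as in Lemma \ref{lem:inner},
\[
\LL_{K'}(P^*-P^{(k+1)})=\HH_{K'}(P^*)\succeq e^\top R^\sharp(P^*)e .
\]
By (L2), $0\preceq P^*-P^{(k+1)}\preceq\LL_{K'}^{-1}(e^\top R^\sharp(P^*)e)$. As $k\to\infty$ we have $K'\to K^*\in\K$, so these inverses are bounded. This proves (i).

\emph{Proof of (ii).} The minimum in Algorithm \ref{alg2} is zero, and informativity gives $\hat\M=\M$. Case (a) is Lemma \ref{lem:basic}(a). In case (b) the design is stably informative by Lemmas \ref{lem:reg}(a) and \ref{lem:design}, and in case (c) by Lemma \ref{lem:all}. By Lemma \ref{lem:basic}(b), the same holds for the windows once $h$ is small. The largest $q$ in (b) satisfies $2q\ge q+1\ge\mu/(r+1)$, which gives the bound on $N$. Case (d) is Lemma \ref{lem:random}.

\emph{Proof of (iii).} For $\eta\le1/(2\kappa)$, the tuple $\hat\Sigma$ is stably informative with constant $2\kappa$. The objective is then coercive on the closed set $\C$, so a minimizer $\hat\M$ exists. Its residual is at most that of $\M$. Hence
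\[
\|\hat\M-\M\|\le2\kappa|(\hat\M-\M)(\hat\Sigma)|\le4\kappa|\M(\hat\Sigma)-\hat Y|\le4\kappa(1+\|\M\|)\eta .
\]
The operator $\hat\M$ belongs to an It\^o system. By (L1) and (L2), Assumption \ref{ass} is a set of strict matrix inequalities, so it holds for $\hat\M$ when $\eta$ is small. By (i), the iteration converges to the unique stabilizing solution $\hat P$ for $\hat\M$.

The derivative of $\mathcal R$ at $P^*$ is the invertible operator $\LL_{K^*}$. The implicit function theorem gives a solution for $\hat\M$ within $O(\eta)$ of $P^*$. Its gain is within $O(\eta)$ of $K^*$, so for small $\eta$ it stabilizes both systems. By uniqueness this solution is $\hat P$.
\end{proof}

We turn to necessity. The next lemma shows that if two operators fit the same data, then for almost every cost they cannot share a solution. Informativity therefore cannot be dropped from Theorem \ref{thm:main}(ii).

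\begin{lemma}\label{lem:sep}
If $\tilde\M\ne\M$, then for almost every $W\in\Sy^d$ the two equations \eqref{gtare} have no common solution.
\end{lemma}
\begin{proof}
Put $\Delta=\tilde\M-\M$. Let $P$ be a common solution, and let $K=K(P)$ and $R'=R(P)$ be computed with $\M$. By \eqref{square},
\[
W=-\M^*(P)+[-K\ \ I]^\top R'[-K\ \ I],\qquad \operatorname{rank}\big(\Delta^*(P)+[-K\ \ I]^\top R'[-K\ \ I]\big)\le m .
\]
The triples $(P,K,R')$ form a space of dimension $\bar d$, in which the rank inequality defines an algebraic set. This set is proper. Indeed, the vectors $T_Kx$ are dense in $\R^d$, so we can choose $P,K$ with $T_K^\top\Delta^*(P)T_K\ne0$. For $R'=tI$ and $t\to\infty$, the Schur complement of the lower block tends to this nonzero matrix, so the rank exceeds $m$. The exceptional weights thus lie in the image of a null set under a polynomial map between spaces of equal dimension.
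\end{proof}

An \emph{affine experiment} consists of a window length, an initial state $\xi$ and a control $u=KX+v$, where $(\xi,v)$ is square integrable and independent of $w$. The windows in cases (b) and (c) are affine experiments, and they do not depend on $W$.

\begin{theorem}\label{thm:lower}
Let $1\le\mu\le\min(n,d-r)$. There are a family of systems with $r$ Brownian motions and minimal rank $\mu$, parametrized by an open ball in $\R^{r\mu d}$, and a nonempty open set $\mathcal W$ of weights, such that Assumption \ref{ass} holds throughout with zero gains and the following is true. Fix any $N$ affine experiments with
\[
N<\frac{r(2d-r+1)}{2(\mu+1)} .
\]
Then almost every system of the family has arbitrarily close neighbours in the family that produce identical data $(\Sigma,Y)$ and have a different stabilizing solution for almost every $W\in\mathcal W$.
\end{theorem}
\begin{proof}
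Take $F=-G_0$. For $l\ge1$, let the last $n-\mu$ rows of $G_l$ vanish, and let its first $\mu$ rows be close to $\epsilon[0_{\mu\times l}\ \ I_\mu\ \ 0]$. At the centre of this family, the first $\mu$ rows of any nontrivial complex combination of $G_0,\dots,G_r$ are in echelon form and have rank $\mu$. By compactness this rank persists nearby. Since $G_1$ has rank $\mu$, the minimal rank is $\mu$. For small $\epsilon$ and $W$ near $\operatorname{diag}(I_n,-I_{m_1},I_{m_2})$, Assumption \ref{ass} holds with zero gains, $P_-=0$ and $P_+=I$.

In an affine experiment, $\E[X(t)\mid\xi,v]=e^{-t}\xi$, and $X_j(t)=e^{-t}\xi_j$ for $j>\mu$. Among the second moments of $(X,v)$, only the leading $\mu\times\mu$ block of $\E XX^\top$ therefore depends on the system. It does so analytically, because it solves a linear differential equation with coefficients polynomial in $\theta$. The data involve only its integral and its final value. They are thus determined by $N\mu(\mu+1)$ analytic functions of $\theta$. Near almost every $\theta$, the level set of these functions is a manifold of codimension at most $N\mu(\mu+1)$.

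For $a\le\mu$, let $\Gamma_a\in\R^{r\times d}$ consist of the $a$th rows of $G_1,\dots,G_r$. These matrices are independent parameters and have rank $r$. Up to a constant term, $\M_\theta^*(e_ae_a^\top)=\Gamma_a^\top\Gamma_a$. The derivative of $\Gamma\mapsto\Gamma^\top\Gamma$ has kernel $\{\omega\Gamma:\omega^\top=-\omega\}$. Hence the derivative of $\theta\mapsto\M_\theta$ has rank at least
\[
\mu\big(rd-r(r-1)/2\big)>N\mu(\mu+1).
\]
So $\M_\theta$ is not locally constant on the level set, and Lemma \ref{lem:sep} completes the proof.
\end{proof}

\begin{remark}
The threshold in Theorem \ref{thm:lower} is at least $rd/(4\mu)$. Case (b) therefore has the optimal order for $r+2\le\mu\le\min(n,d-r)$. Taking $\mu=1$, case (c) has the optimal order over all systems when $r<d$. For $2\le\mu\le r+1$ our bounds differ by a factor of order $\mu$, and we leave this gap open.
\end{remark}

\begin{remark}
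Cases (b) and (c) require that the initial state can be set. The admissible length $h$ and the constants in (iii) depend on the system and the design, and we do not bound them in terms of the dimension. We make no claim about the cost of the nonconvex fit in case (d).
\end{remark}

\section{Example}\label{sec:ex}

The following numbers come from the formulas above, not from a simulation.

\begin{example}
Let $n=101$, $m=49$ and $r=1$, so that $d=150$. The rank condition of \cite{W26} requires at least $11{,}325$ windows.

Suppose $G_1z=(z_2,\dots,z_{102})^\top$, with any drift and weight satisfying Assumption \ref{ass}. Every nonzero combination of $G_0$ and $G_1$ has full row rank, so $\mu=101$ and we may take $q=50$. By Theorem \ref{thm:main}(ii)(b), $7$ short windows suffice, with a convex fit.

For almost every system of this size, $8$ windows of any length with random exploration are almost surely informative in $\C_1$. Five are not, because $5\bar n=25{,}755<30{,}299=\nu$.

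For systems of minimal rank one, Theorem \ref{thm:lower} shows that at least $75$ fixed affine experiments are needed in the worst case. By case (c), $897$ short windows always suffice.
\end{example}

\begin{thebibliography}{99}
\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Chen} J. Chen, H. Dawkins, Z. Ji, N. Johnston, D. Kribs, F. Shultz, B. Zeng. Uniqueness of quantum states compatible with given measurement results. \emph{Phys. Rev. A} 88 (2013).
\bibitem{CP} P. Coppens, P. Patrinos. Provably stable learning control of linear dynamics with multiplicative noise. arXiv:2207.06062.
\bibitem{Damm} T. Damm. \emph{Rational Matrix Equations in Stochastic Control}. Springer, 2004.
\bibitem{FA} Y. Feng, B. D. O. Anderson. An iterative algorithm to solve state-perturbed stochastic algebraic Riccati equations in LQ zero-sum games. \emph{Systems Control Lett.} 59 (2010).
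\bibitem{GJ} G. Gutoski, N. Johnston. Process tomography for unitary quantum channels. arXiv:1309.0840.
\bibitem{JJ} Y. Jiang, Z.-P. Jiang. Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics. \emph{Automatica} 48 (2012).
\bibitem{Kech} M. Kech. Explicit frames for deterministic phase retrieval via PhaseLift. arXiv:1508.00522.
\bibitem{KVVP} N. Kuklina, V. Vasilenko, B. Volkov, A. Pechen. Unique determination and generation of rank two single-qubit quantum channels. arXiv:2609.14707.
\bibitem{LFAR} A. Lanzon, Y. Feng, B. D. O. Anderson, M. Rotkowitz. Computing the positive stabilizing solution to algebraic Riccati equations with an indefinite quadratic term via a recursive method. \emph{IEEE Trans. Automat. Control} 53 (2008).
\bibitem{LLW} H. Li, D. Liu, D. Wang. Integral reinforcement learning for linear continuous-time zero-sum games with completely unknown dynamics. \emph{IEEE Trans. Autom. Sci. Eng.} 11 (2014).
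\bibitem{LM} V. G. Lopez, M. A. M\"uller. An efficient off-policy reinforcement learning algorithm for the continuous-time LQR problem. \emph{Proc. IEEE CDC}, 2023.
\bibitem{MS} R. Meshulam, P. \v Semrl. Locally linearly dependent operators. \emph{Pacific J. Math.} 203 (2002).
\bibitem{RGK} D. M. Reich, G. Gualdi, C. P. Koch. Minimum number of input states required for quantum gate characterization. arXiv:1305.3222.
\bibitem{SYZ} J. Sun, J. Yong, S. Zhang. Linear quadratic stochastic two-person zero-sum differential games in an infinite horizon. arXiv:1404.7220.
\bibitem{SJ} Z. Sun, G. Jia. Robust policy iteration for continuous-time stochastic $H_\infty$ control problem with unknown dynamics. arXiv:2402.04721.
\bibitem{vW} H. J. van Waarde, J. Eising, H. L. Trentelman, M. K. Camlibel. Data informativity: a new perspective on data-driven analysis and control. \emph{IEEE Trans. Automat. Control} 65 (2020).
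\bibitem{WLFSX} P. Wang, N. Li, J. Fan, T. Shen, Z. Q. Xu. Certified Nash equilibrium learning for nonzero-sum jump-diffusion games: policy iteration and off-policy Q-learning. arXiv:2611.21272.
\bibitem{W25} Y. Wang. A nested iterative algorithm for zero-sum linear-quadratic stochastic differential games in an infinite horizon. arXiv:2511.01538.
\bibitem{W26} Y. Wang. Reinforcement learning method for zero-sum linear-quadratic stochastic differential games in infinite horizons. arXiv:2602.08075.
\bibitem{WZS} J. Wu, Y. Zhu, H. Su. Critic-free policy iteration for continuous-time zero-sum games: a policy-space Riccati approach. arXiv:2609.11564.
\bibitem{Xing} Y. Xing, B. Gravell, X. He, K. H. Johansson, T. Summers. Identification of linear systems with multiplicative noise from multiple trajectory data. arXiv:2106.16078.
\end{thebibliography}

\end{document}
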